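# Exact convergence thresholds for off-policy Monte Carlo agents with variable behaviour policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that, at each step of its $n$-th episode, an off-policy Monte Carlo agent follows the evaluation policy with probability at least $1/\sigma_n$, where $\sigma_n$ is non-decreasing. Armstrong proved that its Q-values converge if $\log\sigma_n<(1-\delta)\sqrt{\log n}$. This paper shows that convergence is guaranteed on all finite episodic Markov decision processes if and only if $\log\sigma_n=o(\log n/\log\log n)$. The behaviour may depend on the whole past, and the rewards need only an $L\log L$ moment. The paper also gives a necessary and sufficient series test for each individual process with bounded rewards. If deviations can recur within an episode, the critical schedule is $n^{\log(1/\lambda)/\log\log n}$ for an explicit spectral radius $\lambda$. Otherwise it is a power of $n/\log\log n$, provided that a deviation can affect the weights at all.

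**Keywords:** Monte Carlo agents, off-policy evaluation, importance sampling, strong law of large numbers

## 1 Off-policy Monte Carlo

A Monte Carlo agent estimates the Q-values of a Markov *evaluation policy* $\pi$ by averaging returns over episodes of a Markov decision process (MDP) [7]. Each state-action pair of the MDP determines the joint law of the next reward and the next state. Episodes start from a fixed distribution and end at a terminal state. Pairs can be treated one at a time, so a pair $(s,a)$ is fixed throughout.

**Assumption 1.**

(a) There are finitely many states and actions.

(b) From every state, every policy terminates in finite expected time.

(c) Each reward has finite mean.

(d) The policy $\pi$ visits $(s,a)$ with positive probability.

The *continuation* of an episode is the part that starts at the first appearance of $(s,a)$. Write it as $h=(s_0,a_0,r_0,s_1,\dots,s_\tau)$, where $(s_0,a_0)=(s,a)$ and $s_\tau$ is terminal. If the actions are drawn from a *behaviour* $\rho$, its return and weight are

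$$R=\sum_{t<\tau}r_t,\qquad w=\prod_{t=1}^{\tau-1}\frac{\pi(a_t|s_t)}{\rho(a_t|\text{past})}.$$

Let $R_n,w_n$ be their values in episode $n$, both zero if $(s,a)$ does not appear. Let $N_n$ count the episodes up to the $n$-th in which it appears, and put $W_n=\sum_{j\le n}w_j$. The two algorithms, *ordinary* and *weighted* importance sampling, output

$$\frac1{N_n}\sum_{j\le n}w_jR_j\qquad\text{and}\qquad\frac1{W_n}\sum_{j\le n}w_jR_j .$$

An output is undefined while its denominator is zero.

Write $\mathrm P_\pi,\mathrm E_\pi$ for the law of the continuation under $\pi$. The correct Q-value is $Q^*=\mathrm E_\pi R$. Suppose $\rho$ allows every action that $\pi$ allows. Then, conditionally on everything up to the first appearance of $(s,a)$,

$$\mathrm E_\rho[w(h)f(h)]=\mathrm E_\pi[f(h)] \tag{1}$$

for non-negative or $\mathrm P_\pi$-integrable $f$. In particular $\mathrm EW_n=\mathrm EN_n$.

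The letters $c,C$ denote positive constants that may change between occurrences. Let $p$ be the least positive action probability of $\pi$. By Assumption 1 there is a $\gamma<1$ such that, from any starting point, $\pi$ runs for at least $t$ further steps with probability at most $C\gamma^t$.

Two standard martingale facts are used [10, §§12.13–12.15].

- A square-integrable martingale converges almost surely on the event that the conditional variances of its increments have a finite sum.
- (Lévy's lemma.) Let adapted events have conditional probabilities $p_n$ given the past. Almost surely, finitely many occur if $\sum p_n<\infty$, and otherwise the number occurring up to time $n$ is asymptotic to $\sum_{j\le n}p_j$.

## 2 Variable behaviour policies

Fix a set $S'$ of states, each with at least two actions, and a non-decreasing *schedule* $\sigma_n\ge2$. A behaviour is *admissible* if, in episode $n$, it agrees with $\pi$ outside $S'$ and satisfies

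$$\rho(b|\text{past})\ge\pi(b|x)/\sigma_n$$

for every action $b$ whenever the current state $x$ is in $S'$. Equivalently, it is a mixture $(1-\theta_n)\pi+\theta_n\pi'_n$ with $\sigma_n=1/(1-\theta_n)$. Here $\pi_n'$ may depend on all earlier states, actions and rewards, in all episodes. Raising $\sigma_n$ only enlarges the class, so the convention $\sigma_n\ge2$ costs nothing in the convergence results. The behaviour is called *Markov* if each episode uses a Markov policy fixed in advance.

Armstrong [1, Theorem 2] proved that both algorithms converge for Markov behaviours if, eventually,

$$\log\sigma_n<(1-\delta)\sqrt{\log n}. \tag{2}$$

His proof uses second moments of the rewards. He also gave an example of failure with $\sigma_n=n\log n$. Strong consistency with several behaviour policies is studied in [8, 9]; the result of [9] assumes a uniform bound on the weights of whole trajectories. In one-step problems, polynomially decaying action probabilities have been handled with reweighted estimators [11]. The results below close the gap between Armstrong's two schedules, for the unmodified algorithms. Stating them requires three definitions.

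**Visits.** For $\beta\ge1$ and an action $b$ at $x\in S'$, put

$$\pi^{\beta,b}=\beta^{-1}\pi(\cdot|x)+(1-\beta^{-1})\delta_b .$$

Let $v(\sigma)$ be the least probability of visiting $(s,a)$ in an episode that is admissible with bound $\sigma$. This is non-increasing in $\sigma$.

The admissible action laws at $x$ are the convex combinations of the $\pi^{\sigma,b}$. A finite control problem in which all policies terminate has a stationary deterministic minimiser of expected total cost [2]. So $v(\sigma)$ is attained by fixing one $b$ at each state. Each of these finitely many choices gives a visit probability that is rational in $\sigma$. It is at least $c\sigma^{-|S'|}$, as a shortest path to $(s,a)$ shows. Hence

$$v(\sigma)\asymp\sigma^{-m}\quad\text{for an integer }0\le m\le|S'|,\qquad V_n:=\sum_{j\le n}v(\sigma_j)\ge cn\sigma_n^{-m}. \tag{3}$$

**Cycles.** Let $\mathcal X$ be the set of non-terminal states that can occur at times $t\ge1$ under $\mathrm P_\pi$. The problem is *cyclic* if $\pi$ can return to some state of $S'\cap\mathcal X$ after starting there, and *acyclic* otherwise. In the acyclic case, let $H\le|S'|$ be the largest possible number of visits to $S'$ at times $t\ge1$ under $\mathrm P_\pi$.

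**Disagreements.** A *selector* $u$ names an action $u_t$ at each time $t\ge1$ with $s_t\in S'$. It does so as a function of the past, before $a_t$ is drawn. Such a time is a *disagreement* if $a_t\ne u_t$, and an *agreement* otherwise. Let $L_u$ be the number of disagreements, and set

$$T(l)=\sup_u\mathrm P_\pi(L_u\ge l),\qquad F(l)=(l+1)T(l).$$

A selector is *stationary* if $u_t$ depends only on $s_t$. For such a selector and $x,y\in\mathcal X$, run $\pi$ from $x$, counting disagreements from the first action onwards. Let $G_u(x,y)$ be the probability that a disagreement occurs and that the state following the first one is $y$. In the cyclic case define

$$\lambda=\max_{u\text{ stationary}}(\text{spectral radius of }G_u),\qquad \kappa^*=\log(1/\lambda).$$

Lemma 1 below shows that $0<\lambda<1$.

The *test* for a cyclic problem is

$$\sum_n\frac{F(\ell_n)}n<\infty,\qquad\text{where }\ell_n=\left\lfloor\frac{\log n}{\log\sigma_n}\right\rfloor. \tag{4}$$

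The test for an acyclic problem is

$$V_n\to\infty\quad\text{and}\quad\sum_i\exp(-\epsilon2^i/B_i)<\infty\ \text{ for all }\epsilon>0, \tag{5}$$

where $\nu(i)=\min\{n:V_n\ge2^i\}$ and $B_i=\sigma_{\nu(i)}^H$. The series in (5) has the form of Prokhorov's criterion for independent sums [6]. Finally, put

$$\kappa=\limsup_n\frac{\log\sigma_n\,\log\log n}{\log n}.$$

**Theorem 1.** *Fix the initial distribution, the transition probabilities, $\pi$, $S'$ and the schedule.*

*(a) If the test fails, there are rewards in $[-1,1]$ and an admissible behaviour for which, almost surely, neither algorithm converges to $Q^*$.*

*(b) Suppose the problem is cyclic, and that either $\kappa>\kappa^*$, or $\sigma_n\ge n^{\kappa^*/\log\log n}$ for all large $n$. Then the same failure occurs for an admissible Markov behaviour, with all rewards equal to $1$.*

Section 3 proves this. The converse allows unbounded rewards. A *gauge* is a non-decreasing function $\Lambda$ on $[1,\infty)$ with $\Lambda(n)\ge\log\sigma_n$ and $\Lambda(y^2)\le C\Lambda(y)$. The moment condition is that, for some gauge, the reward $r$ of every state-action pair satisfies

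$$\mathrm E\big[|r|\,\Lambda(2+|r|)\big]<\infty. \tag{6}$$

For bounded schedules this is just a finite mean. If $\sigma_n=n^{o(1)}$, which (4) implies by Lemma 4, then (6) follows from $\mathrm E[|r|\log(2+|r|)]<\infty$.

**Theorem 2.** *Under every admissible behaviour, both algorithms converge almost surely to $Q^*$ in each of the following cases:*

*(a) the problem is cyclic, and (4) and (6) hold;*

*(b) the problem is acyclic, $\sigma_n=n^{o(1)}$, and (6) holds;*

*(c) the problem is acyclic, (5) holds, and the rewards are bounded.*

Section 4 proves this. Together, the theorems say that **either algorithm converges for all bounded rewards and all admissible behaviours exactly when the test holds**. The first corollary locates the cyclic threshold.

**Corollary 1.** *In a cyclic problem, the test holds if $\kappa<\kappa^*$ and fails if $\kappa>\kappa^*$. If $\sigma_n=n^{\xi/\log\log n}$ for large $n$, it holds exactly when $\xi<\kappa^*$.*

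*Proof.* If $\kappa<\kappa^*$, choose $\xi$ and $\mu>\lambda$ with $\kappa<\xi<\log(1/\mu)$. Lemma 1(ii) gives $F(l)\le C\mu^l$. Eventually $\ell_n\ge\xi^{-1}\log\log n-1$, so $F(\ell_n)\le C(\log n)^{-\log(1/\mu)/\xi}$ and (4) holds. The failure statements follow from Theorems 1(b) and 2(a). □

The second gives the sharp replacement for (2).

**Corollary 2.** *Both algorithms converge almost surely, for every problem satisfying Assumption 1 with $\mathrm E[|r|\log(2+|r|)]<\infty$ and every admissible behaviour, if and only if*

$$\log\sigma_n=o\!\left(\frac{\log n}{\log\log n}\right).$$

*The condition is already necessary for Markov behaviours, constant rewards and two non-terminal states. It is sufficient even for non-monotone schedules.*

*Proof.* If $\kappa=0$, use Corollary 1 and Theorem 2(a),(b). A non-monotone schedule can be replaced by its running maximum, which still has $\kappa=0$.

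If $\kappa>0$, take an initial state $s$ whose only action $a$ leads to $x$, with $S'=\{x\}$. At $x$, one action terminates. The other returns to $x$ with probability $q<1$ and otherwise terminates. Let $\pi$ choose the second action with probability $q$. Then $\lambda=q^2$, so $\kappa^*<\kappa$ for $q$ near $1$, and Theorem 1(b) applies. □

For instance, $\sigma_n=\exp((\log n)^{0.99})$ and $\sigma_n=n^{1/(\log\log n)^2}$ both give convergence, though both violate (2). The third corollary locates the acyclic threshold.

**Corollary 3.** *In an acyclic problem with $H\ge1$, the test holds if $\sigma_n^{m+H}=o(n/\log\log n)$ and fails if $\sigma_n^{m+H}\asymp n/\log\log n$.*

*Proof.* In both cases $V_n\to\infty$ by (3). At $n=\nu(i)$ one has $V_n\asymp2^i\le n$, so $2^i/B_i\ge cn/\sigma_n^{m+H}$. In the first case this gives $2^i/(B_i\log i)\to\infty$. In the second, $V_n\asymp n\sigma_n^{-m}$ and $\log V_n\asymp\log n$. Thus $2^i/B_i\asymp\log i$, and the series diverges for small $\epsilon$. □

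Appendix A shows that the moment condition (6) is also sharp.

## 3 Failure of convergence

### 3.1 Counting disagreements

Put $Y=\sum_{t<\tau}(2+|r_t|)$. The following estimates serve both theorems.

**Lemma 1.** *In a cyclic problem, $0<\lambda<1$, and the following hold for all integers $l,j\ge0$.*

*(i) $T(l+j)\ge c^jT(l)$, and every selector satisfies $\mathrm P_\pi(L_u\ge l+j)\le C\gamma^j\,\mathrm P_\pi(L_u\ge l)$.*

*(ii) Some stationary selector satisfies $\mathrm P_\pi(L_u\ge l)\ge c_0\lambda^l$, with $c_0>0$. For each $\mu>\lambda$, $T(l)\le C_\mu\mu^l$.*

*(iii) $\mathrm E_\pi[Y;L_u\ge l]\le CF(l)$, uniformly over selectors.*

*Proof.* Let $T_x(l)$ be the analogue of $T(l)$ for $\pi$ started at $x$, with the first action counted. It equals $1$ for $l\le0$. Following a fixed path to $x$ gives $T(l)\ge cT_x(l)$ for $x\in\mathcal X$. The same comparison holds for each stationary selector separately.

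(i) The upper bound holds because $j$ further disagreements require $j$ further steps.

For the lower bound, let $x\in S'\cap\mathcal X$ lie on a cycle of $\pi$. A selector can name an action other than the first action of that cycle, and start afresh when the cycle is completed. Hence $T_x(l+1)\ge cT_x(l)$. States on no cycle are visited at most once, so $T(l)\le\max_xT_x(l-|S'|)$, where the maximum is over the states of $S'\cap\mathcal X$ on cycles. Combining these inequalities gives $T(l+1)\ge c^{|S'|+2}T(l)$.

(ii) For stationary $u$,

$$\mathrm P_x(L_u\ge l+1)\le(G_u^l\mathbf 1)(x)\le\mathrm P_x(L_u\ge l).$$

The largest row sum of $G_u^l$ is at least its spectral radius. This gives the lower bound, and then $\lambda\le\gamma<1$.

The upper bound uses multiplicative policy improvement, as in Howard and Matheson [4]. Take $z\ge1$ with $z\lambda<1$. Then $f_u(x)=\mathrm E_x[z^{L_u}]$ is finite for every stationary $u$. Extend functions on $\mathcal X$ by the value $1$ at terminal states, and define

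$$(\Gamma_uf)(x)=\mathrm E_x\big[z^{\mathbf 1\{\text{the first step is a disagreement}\}}f(\text{next state})\big].$$

This operator is monotone and fixes $f_u$. By dominated convergence, $\Gamma_u^tf\to f_u$ for every $f$.

Choose $u$ to maximise $\sum_xf_u(x)$. Choose $u'$ to maximise $\Gamma_{u'}f_u$ at all states simultaneously, which is possible because the value at $x$ depends only on $u'(x)$. Iterating $\Gamma_{u'}$ gives $f_{u'}\ge\Gamma_{u'}f_u\ge f_u$, so equality holds throughout. Therefore, for any selector,

$$z^{\#\{\text{disagreements before }t\}}f_u(s_t),\qquad t\ge1,$$

stopped at $\tau$, is a supermartingale. Fatou's lemma and Markov's inequality give $T(l)\le Cz^{-l}$. Since $T(l)\ge c^l$ by (i), it also follows that $\lambda>0$.

(iii) Let $L_u(t)$ count the disagreements up to and including time $t$. It is determined before $(r_t,s_{t+1})$ is drawn. Given the past through $a_t$, and given $s_{t+1}$, the mean of $|r_t|$ is bounded by a constant. Hence

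$$\mathrm E_\pi[2+|r_t|;\ t<\tau,\ L_u\ge l]\le C\,\mathrm E_\pi\big[T_{s_{t+1}}(l-L_u(t));\ t<\tau\big]\le C\min(T(l),\gamma^t).$$

The bound by $T(l)$ comes from following $u$ through time $t$ and a nearly optimal selector afterwards. Now sum over $t$ and use $T(l)\ge c^l$. □

Two consequences will be needed. First, for each fixed $j$,

$$F(l')\le C_jF(l)\quad\text{whenever }l,l'\ge0\text{ and }l'\ge l-j. \tag{7}$$

Second, there is a constant $K$ such that

$$\mathrm P_\pi(\tau>Kl)\le c_0\lambda^l/4\le T(l)/4\quad\text{for all }l\ge1. \tag{8}$$

### 3.2 Large jumps

**Lemma 2.** *If $\alpha_n\ge0$, $\sum\alpha_n=\infty$, and $\liminf\mathrm P(D_n)\ge1-\eta$, then $\sum\alpha_n\mathbf 1_{D_n}=\infty$ with probability at least $1-\eta$.*

*Proof.* Otherwise some event $D=\{\sum\alpha_n\mathbf 1_{D_n}\le M\}$ has probability greater than $\eta$. Then $M\ge\sum\alpha_n\mathrm P(D\cap D_n)=\infty$. □

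**Lemma 3.** *Suppose the episodes are independent. Let $z_n\ge1+\mathrm EN_{n-1}$ be deterministic, and put*

$$A_n=\{|R_n|\ge2|Q^*|+1,\ \ w_n|R_n|\ge z_n\}.$$

*If $\sum\mathrm P(A_n)=\infty$, then almost surely neither algorithm converges to $Q^*$.*

*Proof.* The event $D_n=\{N_{n-1}+W_{n-1}\le Mz_n\}$ depends only on earlier episodes and has probability at least $1-2/M$. By Lemma 2 and Lévy's lemma, $A_n\cap D_n$ occurs infinitely often with probability at least $1-2/M$. In that case $N_n\to\infty$, and at each occurrence

$$\frac{w_n|R_n|}{N_n}\ge\frac1{M+1},\qquad\frac{w_n|R_n-Q^*|}{W_n}\ge\frac1{2M+1}.$$

The ordinary estimates $Q_n$ satisfy $w_nR_n=N_nQ_n-N_{n-1}Q_{n-1}$. Their convergence would force the first ratio to zero. The weighted estimates satisfy

$$w_n(R_n-Q^*)=W_n(Q_n-Q^*)-W_{n-1}(Q_{n-1}-Q^*).$$

Their convergence to $Q^*$ would force the second ratio to zero. Let $M\to\infty$. □

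### 3.3 Theorem 1(a) for cyclic problems

Set all rewards to $1$, so that $R=\tau\ge L_u$. Suppose (4) fails. Since $F$ decays geometrically, for a large constant $A$ the terms with $\ell_n>A\log\log n$ have a finite sum. Follow $\pi$ in those episodes, and in finitely many initial ones.

For any other $n$, put

$$l=\ell_n+\lceil2Q^*+2\rceil,\qquad z=n/l\ge1.$$

By (8) there is a selector $u$ for which $\mathcal E=\{L_u\ge l,\ \tau\le Kl\}$ has $\mathrm P_\pi(\mathcal E)\ge T(l)/4$.

Follow $\pi$ until $(s,a)$ appears. After that, at states of $S'$, play

$$\pi^{\beta,u_t}\quad\text{with }\beta=\min(\sigma_n,z/\omega),$$

where $\omega$ is the weight accumulated so far and $z/0=\infty$. Along a path possible under $\pi$, a disagreement multiplies $\omega$ by $\beta$, and an agreement multiplies it by a number in $[p,1]$. So $\omega$ never exceeds $z$, and it stays at $z$ once it gets there. In particular $\beta\ge1$, and the behaviour is admissible.

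If $\omega$ never reached $z$, every disagreement would multiply it by $\sigma_n$. On $\mathcal E$ this would give

$$w\ge\sigma_n^lp^{Kl}\ge n\,\sigma_np^{Kl}\ge n,$$

a contradiction. The last inequality holds for large $n$ because $l=O(\log\log n)$ and $\log\sigma_n\ge\log n/(\ell_n+1)$.

Thus $w=z$ and $wR\ge n$ on $\mathcal E$. Taking $z_n=n$ in Lemma 3, equations (1) and (7) give

$$\mathrm P(A_n)\ge cT(l)/z\ge cF(\ell_n)/n .$$

The episodes are independent and this series diverges, so Lemma 3 applies. □

### 3.4 Theorem 1(b)

Keep all rewards equal to $1$. The hypotheses and monotonicity give a $\xi\ge\kappa^*$ for which $J=\{n:\sigma_n\ge n^{\xi/\log\log n}\}$ has one of two properties:

- $J$ contains all large $n$; or
- $\xi>\kappa^*$, and $J$ contains infinitely many intervals $[n,n^{1+\epsilon}]$, for a fixed $\epsilon>0$.

Let $u$ be the stationary selector of Lemma 1(ii). Throughout episode $n$, play $\pi^{\beta_n,u(x)}$ at each $x\in S'$. Take $\beta_n=1$ if $n$ is small or $n\notin J$. The other $\beta_n$ will be chosen recursively in $[1,n^{\xi/\log\log n}]$. By (3), uniformly over such choices, $z_n=1+\mathrm EN_{n-1}$ satisfies $n^{1-o(1)}\le z_n\le n$.

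For large $n\in J$, put $l=\lceil\xi^{-1}\log\log n\rceil+1$. By Lemma 1 and (8), there is a constant $j_0$ with

$$\mathrm P_\pi(l\le L_u<l+j_0,\ \tau\le Kl)\ge c_0\lambda^l/4.$$

Let $\Pi$ be the product of $\pi(a_t|s_t)$ over the agreements. On this event $p^{Kl}\le\Pi\le1$. By the pigeonhole principle, there are integers $l'\in[l,l+j_0)$ and $d\in[0,Cl]$ such that

$$\mathcal E=\{L_u=l',\ \tau\le Kl,\ e^{-d}\le\Pi<e^{1-d}\}$$

has $\mathrm P_\pi(\mathcal E)\ge c\lambda^l/l$.

Set $\beta_n=(e^dz_n)^{1/l'}$. For large $n$ this is at most $Cn^{1/l}\le n^{\xi/\log\log n}$, as required. Also $\beta_n/l\to\infty$. Each named action has behaviour probability in $[1-1/\beta_n,1]$, so on $\mathcal E$,

$$z_n\le\beta_n^{l'}\Pi\le w\le\beta_n^{l'}\Pi\,(1-1/\beta_n)^{-Kl}\le3z_n .$$

Episode $n$ visits $(s,a)$ with probability $z_{n+1}-z_n$, and $R\ge l\to\infty$ on $\mathcal E$. Since $\log z_n\sim\log n$, equation (1) gives

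$$\mathrm P(A_n)\ge c\,\frac{z_{n+1}-z_n}{z_n}\,\frac{\lambda^l}{l}\ge c\int_{z_n}^{z_{n+1}}\frac{dz}{z(\log z)^{\kappa^*/\xi}\log\log z}.$$

If $J$ contains all large $n$, the sum of these integrals diverges. In the other case, each interval $[n,n^{1+\epsilon}]$ contributes at least $c(\log n)^{1-\kappa^*/\xi}/\log\log n$, so the sum diverges again. Lemma 3 completes the proof. □

### 3.5 Theorem 1(a) for acyclic problems

Let the reward on entering a terminal state be uniform on $[-1,1]$, and let all other rewards be zero. Then $Q^*=0$. In episode $n$, use a policy attaining $v(\sigma_n)$ until $(s,a)$ appears.

If $V_n$ is bounded, follow $\pi$ afterwards. There are then finitely many visits, and the final estimates are almost surely undefined or non-zero.

Otherwise $N_n\sim V_n$ almost surely, and the series in (5) diverges for some $\epsilon$. This forces $H\ge1$. Choose $x_i\to\infty$ with

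$$2^i/B_i\le x_i\le2^i,\qquad\sum_ie^{-\epsilon x_i}=\infty.$$

For this, take the maximum of $2^i/B_i$ and a sequence that grows slowly enough. Such a sequence exists because capping the terms of a divergent positive series at a positive constant leaves it divergent. Put $y_i=2^i/x_i\in[1,B_i]$.

Number the episodes that visit $(s,a)$, and let block $i$ consist of those numbered $2^{i+1}<k\le2^{i+2}$. Call the block *active* if it starts in episode $\nu(i)$ or later. Since $V_{\nu(i)}\le2^i+1$, almost surely all large blocks are active.

Fix a state-action continuation $h^*$ with $H$ visits to $S'$ at times $t\ge1$ and $\mathrm P_\pi(h^*)=\alpha>0$. In an active block $i$, while the continuation agrees with $h^*$, play $\pi^{\beta,b}$ at states of $S'$. Here $\beta=y_i^{1/H}\le\sigma_{\nu(i)}$, and $b$ differs from the action prescribed by $h^*$. In all other situations after the visit, follow $\pi$.

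In an active block, $h^*$ has weight $y_i$ and probability $\alpha/y_i$. Its number of occurrences is therefore binomial with mean $2\alpha x_i\to\infty$. Put $\delta=\min(\alpha,\epsilon/\log4)$ and take $M>4$. Let $D_i$ be the event that

- block $i$ is active and contains at least $\lceil\delta x_i\rceil$ copies of $h^*$, and
- the first $2^{i+2}$ visits have total weight at most $M2^i$.

By Chebyshev's and Markov's inequalities, $\liminf\mathrm P(D_i)\ge1-4/M$. By Lemma 2, $\sum e^{-\epsilon x_i}\mathbf 1_{D_i}=\infty$ with probability at least $1-4/M$.

Now condition on all states and actions in all episodes. The behaviour ignores rewards, so the returns remain independent and uniform. On $D_i$, consider the event that the first $\lceil\delta x_i\rceil$ copies of $h^*$ have return at least $1/2$, and the other weighted returns of the block have a non-negative sum. Its conditional probability is at least

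$$\tfrac12\,4^{-\lceil\delta x_i\rceil}\ge\tfrac18e^{-\epsilon x_i}.$$

These events are conditionally independent, so infinitely many occur with probability at least $1-4/M$. Across each such block, the common numerator of the two estimates grows by at least $\delta2^{i-1}$, while both denominators stay at most $M2^i$. So neither estimate tends to $0$. Letting $M\to\infty$ completes the proof of Theorem 1. □

**Remark 1.** The behaviours in Sections 3.3 and 3.5 depend on history. For Markov behaviours alone, the results above determine the universal threshold and the constant $\kappa^*$. They do not assert that the full tests (4) and (5) are necessary in that smaller class.

## 4 Proof of convergence

### 4.1 Counting visits instead of episodes

If $V_n\to\infty$, Lévy's lemma and (3) show that, almost surely, for large $n$,

$$N_n\ge V_n/2\ge cn\sigma_n^{-m}. \tag{9}$$

Let $n_k$ be the $k$-th episode that visits $(s,a)$. Put $\hat\sigma_k=\sigma_{n_k}$ and $\hat\ell_k=\lfloor\log k/\log\hat\sigma_k\rfloor$. The behaviour influences these random times, but it cannot use them to defeat the test.

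**Lemma 4.** *In a cyclic problem, (4) implies that $\sigma_n=n^{o(1)}$ and that $\sum_kF(\hat\ell_k)/k<\infty$ almost surely.*

*Proof.* Define $t_0=1$ and $t_{i+1}=\lceil t_i\sigma_{t_i}\rceil\le t_i\sigma_{t_i}^2$. For $t_i\le n<t_{i+1}$, monotonicity gives

$$\ell_{t_{i+1}}-2\le\ell_n\le\ell_{t_i}+2 .$$

The sum of $1/n$ over this range is at least $\log\sigma_{t_i}$. So (4) and (7) imply

$$\sum_iF(\ell_{t_i})\log\sigma_{t_i}<\infty. \tag{10}$$

As $F$ is positive, $\ell_{t_i}\to\infty$, and hence $\ell_n\to\infty$. This says that $\sigma_n=n^{o(1)}$, so (9) applies.

For large $i$, consider the $k$ with $t_{i-1}\le n_k<t_i$. By (9) and $\sigma_n\ge2$, they satisfy $t_i\sigma_{t_i}^{-j}\le k<t_i$ for a constant integer $j$. Therefore $\hat\ell_k\ge\ell_{t_i}-j$, and their sum of $1/k$ is at most $1+j\log\sigma_{t_i}$. By (7), they contribute at most a constant times the $i$-th term of (10). □

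In every case of Theorem 2, then, all the $n_k$ are finite. Let $\mathcal G_k$ contain everything up to the first choice of $(s,a)$ in episode $n_k$. Let $h_k$ be the continuation that follows, and $\hat w_k(\cdot)$ its weight function. Both $n_k$ and the function $\hat w_k$ are $\mathcal G_k$-measurable, while $h_k$ is $\mathcal G_{k+1}$-measurable.

It suffices to prove that

$$\frac1k\sum_{j\le k}\hat w_j(h_j)g(h_j)\longrightarrow\mathrm E_\pi g\quad\text{almost surely} \tag{11}$$

for $g=R$ and for $g=1$. The first limit is ordinary importance sampling, and the ratio of the two is weighted importance sampling. In both cases $|g|\le Y$.

### 4.2 Theorem 2(a) and (b)

Weighted returns can have infinite variance [1, Section 4.1]. The proof therefore compares the size of the weight *under $\pi$* with the number of samples, as Chatterjee and Diaconis [3] do for a fixed proposal.

If the schedule is bounded, replace it by a large constant schedule. This preserves the hypotheses. So $\hat\sigma_k$ may be assumed eventually to exceed any prescribed constant. Also, (9) gives $n_k\le k^2$ eventually, and so $\hat\sigma_k=k^{o(1)}$.

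**Truncation.** Let $U_k=\{h:Yp^\tau\le k\}$. Under $\mathrm P_\pi$, the weight is at least $p^\tau$. By (1),

$$\sum_k\mathrm P\big(\hat w_k(h_k)>0,\ h_k\notin U_k\big)\le\sum_k\mathrm E_\pi[p^{-\tau};Yp^\tau>k]\le\mathrm E_\pi Y<\infty .$$

So the $k$-th summand of (11) eventually equals $X_k=(\hat w_k\,g\,\mathbf 1_{U_k})(h_k)$. Moreover, $\mathrm E[X_k|\mathcal G_k]=\mathrm E_\pi[g;U_k]\to\mathrm E_\pi g$. Using (1) again,

$$\Delta_k:=\mathrm E\left[\min\left(\frac{|X_k|}k,\frac{X_k^2}{k^2}\right)\,\middle|\,\mathcal G_k\right]\le\frac1k\,\mathrm E_\pi\left[Y\min\left(1,\frac{\hat w_kY}k\right);U_k\right]. \tag{12}$$

The main step is to show that $\sum\Delta_k<\infty$ almost surely. Fix a realisation of the run. The expectations $\mathrm E_\pi$ below are over a fresh continuation.

At each state, some action is at least as likely under the behaviour as under $\pi$. Naming such an action defines a selector $u$, depending on $k$ and the run, with

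$$\hat w_k\le\hat\sigma_k^{L_u}\le\hat\sigma_k^\tau .$$

Split the right side of (12) according to whether $Y\le\hat\sigma_k$.

**The part $Y\le\hat\sigma_k$.** In the acyclic case this part is at most $\hat\sigma_k^{H+2}/k^2$, which is summable.

In the cyclic case, abbreviate $\sigma=\hat\sigma_k$ and $l=\hat\ell_k$. Then $k\ge\sigma^l$, and $l\ge1$ for large $k$. On $\{Y\le\sigma\}$,

$$\min(1,\hat w_kY/k)\le\min(1,\sigma^{L_u+1-l})\le\sum_{j=1}^l\sigma^{1-j}\mathbf 1\{L_u\ge l-j\}.$$

By Lemma 1(iii) and (i), this part is at most

$$\frac Ck\sum_{j=1}^l\sigma^{1-j}F(l-j)\le\frac{CF(l)}k\sum_{j\ge1}\sigma^{1-j}c^{-j}\le\frac{C'F(\hat\ell_k)}k$$

once $\sigma\ge2/c$. This is summable by Lemma 4.

**The part $Y>\hat\sigma_k$.** Discard the finitely many $k$ with $n_k>k^2$, and sum over the other $k$ inside the expectation. On this part $\hat w_kY\le Y^{\tau+1}$, so the terms with $k>Y^{\tau+1}$ total at most $2Y$.

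For $k\le Y^{\tau+1}$, one has $\log\hat\sigma_k\le\Lambda(k^2)\le\Lambda(Y^{2\tau+2})$. Hence $\hat w_k\le Z:=\exp(\tau\Lambda(Y^{2\tau+2}))$, and these terms total at most

$$Y\sum_{k\ge Yp^\tau}\frac1k\min\left(1,\frac{ZY}k\right)\le Y\big(3+\log Z+\tau\log(1/p)\big).$$

Put $M=\max_{t<\tau}(2+|r_t|)$, so that $Y\le\tau M\le M^\tau$. The gauge property gives $\Lambda(y^j)\le Cj^C\Lambda(y)$ for integers $j\ge1$. Both totals are therefore bounded by

$$C\tau^CM\Lambda(M)\le C\tau^C\sum_{t<\tau}(2+|r_t|)\Lambda(2+|r_t|).$$

Given all the states and actions, each summand has bounded mean, by (6). Since $\tau$ has a geometric tail, the expectation is finite. This proves that $\sum\Delta_k<\infty$.

**Conclusion.** Put $X_k'=X_k\mathbf 1\{|X_k|\le k\}$. Each of

$$\mathrm P(X_k\ne X_k'|\mathcal G_k),\qquad k^{-2}\mathrm{Var}(X_k'|\mathcal G_k),\qquad k^{-1}\big|\mathrm E[X_k-X_k'|\mathcal G_k]\big|$$

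is at most $\Delta_k$. The two martingale facts of Section 1 now show that $\sum_k(X_k-\mathrm E[X_k|\mathcal G_k])/k$ converges almost surely. Kronecker's lemma gives (11). □

### 4.3 Theorem 2(c)

The rewards are bounded, so $|g|\le C\tau$. Hence $\mathrm E_\pi[g^2e^{\eta_0|g|}]<\infty$ for some $\eta_0>0$. Fix $i$, write $B=B_{i+2}$, and put

$$\zeta_k=\big(\hat w_k(h_k)g(h_k)-\mathrm E_\pi g\big)\mathbf 1\{n_k\le\nu(i+2)\}.$$

The indicator is $\mathcal G_k$-measurable, and $\hat w_k\le B$ when it equals $1$. In that case, (1) and the inequality $e^x\le1+x+x^2e^{|x|}$ give, for $|\eta|B\le\eta_0$,

$$\mathrm E[e^{\eta\hat w_kg}|\mathcal G_k]\le1+\eta\,\mathrm E_\pi g+\eta^2B\,\mathrm E_\pi[g^2e^{\eta_0|g|}].$$

Thus $\mathrm E[e^{\eta\zeta_k}|\mathcal G_k]\le e^{C\eta^2B}$, and $\exp(\eta\sum_{j\le k}\zeta_j-Ck\eta^2B)$ is a supermartingale. For small $\epsilon>0$, its maximal inequality with $\eta=\pm\epsilon/(4CB)$ gives

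$$\mathrm P\left(\max_{k\le2^{i+1}}\Big|\sum_{j\le k}\zeta_j\Big|>\epsilon2^i\right)\le2\exp\left(-\frac{\epsilon^22^i}{8CB_{i+2}}\right).$$

These probabilities are summable in $i$ by (5). By (9), eventually $N_{\nu(i+2)}\ge2^{i+1}$, so all the indicators with $k\le2^{i+1}$ equal $1$. By the Borel–Cantelli lemma, the error in (11) is then at most $\epsilon$ for $2^i\le k\le2^{i+1}$ and all large $i$. This proves (11) and completes the proof of Theorem 2. □

## A Note on the reward assumption

For weighted averages of independent variables, a finite mean need not give a strong law [5]. The same happens here, and (6) is the exact extra requirement.

Consider a two-step MDP. The only action $a$ at the initial state $s$ gives an integrable reward $r$ and leads to $x$. Take $S'=\{x\}$. Both actions at $x$ terminate with reward zero, and $\pi$ always takes the first.

**Proposition 1.** *In this MDP the following hold.*

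*(a) Suppose $\sigma_n=n^{o(1)}$ and $\log\sigma_{n^2}\le C\log\sigma_n$. Then either algorithm converges almost surely to $Q^*$ under all admissible behaviours if and only if $\mathrm E[|r|\log\sigma_{\lceil2+|r|\rceil}]<\infty$.*

*(b) For every unbounded schedule, there are an integrable reward $r\ge0$ and an admissible Markov behaviour for which, almost surely, neither algorithm converges to $Q^*$.*

*Proof.* (a) The function $\Lambda(y)=\log\sigma_{\lceil y\rceil}$ is a gauge, so sufficiency follows from Theorem 2(b).

For necessity, let the behaviour observe $r$. If $|r|\ge2|Q^*|+1$ and $|r|\le n\le|r|\sigma_n$, it takes the first action with probability $|r|/n$, which yields $w_n|R_n|=n$. Otherwise it follows $\pi$.

Given $r$ with $|r|\ge2|Q^*|+1$, put $n_0=\lceil2+|r|\rceil\le4|r|$. Every $n$ with $n_0\le n\le|r|\sigma_{n_0}$ meets the condition, and the sum of $1/n$ over them is at least $\log\sigma_{n_0}-\log4$. If the stated moment is infinite, then $\sum\mathrm P(A_n)=\infty$ with $z_n=n$, and Lemma 3 applies.

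(b) For $j\ge1$, choose integers $y_j\ge3$ with $\sigma_{y_j}\ge e^{2^j}$ and $y_{j+1}>y_je^{2^j}$. Let $r=y_j$ with probability $2^{-j}/y_j$, and $r=0$ otherwise. Then $Q^*=1$.

For $y_j\le n\le y_je^{2^j}$, take the first action with probability $y_j/n$. Follow $\pi$ in all other episodes. With $z_n=n$, one has $\mathrm P(A_n)\ge2^{-j}/n$ on the $j$-th range. Each range therefore contributes at least $1$ to $\sum\mathrm P(A_n)$, and Lemma 3 applies. □

In particular, Theorem 2 of [1] needs more than the finite mean listed in that paper's assumptions. Corollary 2 shows that an $L\log L$ moment can replace the second moment used in its proof.
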